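# THE SYMMETRY CONDITION IN LOCAL LINEAR SINGLE INDEX HAZARD ESTIMATION: RIGIDITY, AN INTEGRAL TEST AND RATES WITHOUT SYMMETRY

Claude

*Autonomous unpublished manuscript*

**Abstract.** *The uniform rate of the local linear hazard estimator in the single functional index model is stated for a general small ball function φ, under a local symmetry condition. We prove that these hypotheses force φ(h) ≍ h, provided that they hold on index values of positive probability and along bandwidths with bounded successive ratios. No such design allows a minimax rate faster than the classical one. When the lower and upper small ball bounds are allowed to differ, we obtain a necessary integral condition, which is also sufficient under a slow growth restriction. We then remove symmetry. If the small ball bounds hold on the whole support, the same estimator attains the rate determined by φ, which can be polynomially faster and is minimax for a known index. This result assumes bounded covariates, a power upper bound on φ, polynomial covering numbers, fast enough arithmetic mixing and a bound on joint probabilities. An arbitrarily small contamination of the design can make the estimator inconsistent.*

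**Keywords:** *local linear estimation; single index model; small ball probability; minimax lower bound.*

**Mathematics subject classification:** *62G05; 62G20; 28A75.*

## 1. INTRODUCTION

The single functional index model was introduced in [2]. Local linear smoothing for functional covariates was developed in [3] for regression and in [4] for the conditional density; see [5] for recent work on dependent data. Omari, Merouan and Mechab [1] combine the two approaches and state the uniform rate

$$h_K^{a_1}+h_H^{a_2}+\sqrt{\frac{\log(N^{S_{\mathcal H}}N^{\Theta_{\mathcal H}})}{nh_H\phi(h_K)}}$$

for the conditional hazard, where the two $N$'s are covering numbers. For a fractal index, with $\phi(h)=h^\sigma$ and $\sigma<1$, this formula promises a polynomial gain. However, the theorem also requires the symmetry condition (U6), inherited from [3].

We determine how far the rate can be improved through $\phi$. Under (U6) it cannot be improved on any set of index values of positive probability. Without (U6), the promised gain is available to the same estimator when the small ball bounds cover the whole support. We also find the exact worst-case loss at a point when they do not.

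The rigidity argument has precedents in geometric measure theory. The vanishing of one-sided lower densities for power gauges goes back to Besicovitch [9]. Conical densities for more general gauges are studied in [10], and the flatness of symmetric measures in [11]. Singular, asymptotically symmetric measures appear in the work of Carleson [12] and Kahane [13], and our construction borrows the idea of a stopped martingale with small steps. Our rigidity statement needs no regularity of $\phi$, and we know of no earlier form of the integral test.

On the statistical side, rates for general $\phi$ are known for local constant estimators of Hölder functions [6]. Local polynomials with a degenerate design density are treated in [7], and their instability in sparse regions is described in [8]. Our upper bound covers smoothness up to order two and singular designs. It does not require the normalized local moment matrix to stay away from singularity, as the argument of [1, 3] does.

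Section 2 defines the estimator, and Section 3 lists the assumptions. The results are in Section 4, followed by a conclusion and an appendix with the proofs.

## 2. SINGLE INDEX MODEL

Let $(X_j,Y_j)$ be a strictly stationary sequence distributed as $(X,Y)\in\mathcal H\times\mathbb R$, where $\mathcal H$ is a separable Hilbert space. For $\theta\in\Theta\subset\mathcal H$, let $\nu=\nu_\theta$ be the law of $T=\langle\theta,X\rangle$. For a compact set $S\subset\mathcal H$, put $S_\theta=\{\langle\theta,x\rangle:x\in S\}$.

The conditional density and distribution function of $Y$ given $T=t$ are $f_\theta(y|t)$ and $F_\theta(y|t)$. With $t=\langle\theta,x\rangle$, the conditional hazard is

$$h_\theta^x(y)=\frac{f_\theta(y|t)}{1-F_\theta(y|t)}.$$

Suprema of the hazard error over $y$ are taken on $[0,1]$.

Put $T_j=\langle\theta,X_j\rangle$, $u_j=T_j-t$, $K_j=K(u_j/h_K)$ and

$$S_0=\sum_jK_j,\qquad \bar u=S_0^{-1}\sum_jK_ju_j,\qquad V=\sum_jK_j(u_j-\bar u)^2.$$

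The weights $W_{ij}=u_i(u_i-u_j)K_iK_j$ of [1] give

$$w_j=\frac{\sum_iW_{ij}}{\sum_{i,l}W_{il}}=K_j\Big(\frac1{S_0}+\frac{\bar u(\bar u-u_j)}V\Big),\qquad \sum_jw_j=1,\quad\sum_jw_ju_j=0.\tag{1}$$

The estimator is $\hat h_\theta^x=\hat f/(1-\hat F)$, where

$$\hat F(y)=\sum_jw_jH\Big(\frac{y-Y_j}{h_H}\Big),\qquad \hat f=\hat F'.$$

The local moments of the design are

$$m_k(t,h)=\int_{[t-h,t+h]}(z-t)^k\,d\nu(z),\qquad k=0,1,2.$$

## 3. ASSUMPTIONS

The letters $c,C$ denote positive constants that may change from line to line, and $L$ is a fixed large constant. We write $Z_n=O_{a.co.}(v_n)$ if $\sum_n\mathbb P(|Z_n|>Cv_n)<\infty$ for some $C$.

**(H1)** For all $t\in S_\theta$, $\;0<c\phi(h)\le m_0(t,h)\le C\phi(h)$.

**(H2)** At the point $t\in\operatorname{supp}\nu$, as $h\to0$,

$$\liminf\frac{m_2(t,h)}{h^2m_0(t,h)}>0\qquad\text{and}\qquad h\,m_1(t,h)=o(m_2(t,h)).$$

**(H3)** Let $a_1\in(0,2]$ and $a_2\in(0,1]$. For every $\theta$, the density $f_\theta$ is bounded by $L$ and is $a_2$-Hölder in $y$ with constant $L$. Also $1-F_\theta(1|t)\ge1/L$. For $q=f_\theta$ and for $q=F_\theta$, there is a measurable $b$ with $|b|\le L$ and

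$$|q(y|z)-q(y|t)-b(y,t)(z-t)|\le L|z-t|^{a_1}.$$

**(H4)** The kernel $K:\mathbb R\to[0,1]$ is even and $L$-Lipschitz, vanishes outside $(-1,1)$ and is positive on $[-1/2,1/2]$. The distribution function $H$ has an even Lipschitz density supported in $[-1,1]$.

**(H5)** Both $X$ and $\Theta$ lie in the unit ball, and $\Theta$ is covered by $(L/\varepsilon)^d$ balls of radius $\varepsilon$ for each $\varepsilon\le1$. There are $c_0,\gamma>0$ and a nondecreasing $\phi$ such that

$$c_0\phi(h)\le m_0(t,h)\le\phi(h)\le Lh^\gamma\qquad(\theta\in\Theta,\ t\in\operatorname{supp}\nu_\theta,\ 0<h\le1).$$

**(H6)** The mixing coefficients satisfy $\alpha(k)\le Lk^{-a}$. For some $\kappa\in(0,1]$, all $\theta$, all $k\ge1$ and all rectangles $R\subset\mathbb R^2$,

$$\mathbb P\big((T_1,Y_1)\in R,\ (T_{1+k},Y_{1+k})\in R\big)\le L\,\mathbb P\big((T,Y)\in R\big)^{1+\kappa}.$$

**(H7)** The bandwidths tend to zero. For some $\delta>0$, $\;h_K\ge n^{-1/\delta}$ and $nh_H\phi(h_K)\ge n^\delta$.

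**Comments on assumptions.** (H1) is the small ball part of (U1) in [1], written with closed balls. (H2) is (U6), with its first half expressed as the second moment bound that it serves to guarantee. We require no uniformity in $t$ in (H2). Taking $b=0$ in (H3) gives the Hölder condition (U2). The essential difference between (H1) and the bounds in (H5) is that the latter cover the whole support. Independent observations satisfy (H6).

## 4. MAIN RESULTS

### 4.1. What symmetry permits

**Theorem 1.** Fix $\theta$.

(i) Suppose that $\nu(S_\theta)>0$. Let $h_n\downarrow0$ with $\sup_nh_n/h_{n+1}<\infty$. Assume (H1), and (H2) at every point of $S_\theta$, along this sequence. Then $\phi(h_n)\asymp h_n$. Moreover, the restriction of $\nu$ to $S_\theta$ is absolutely continuous, with density bounded above and away from zero almost everywhere on $S_\theta$.

(ii) For any law $\nu$, we have $m_0(t,h)\le h^{1-o(1)}$ at $\nu$-almost every point where (H2) holds as $h\to0$ through all values.

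(iii) Suppose that $S_\theta$ is uncountable, possibly of probability zero, and that (H1) and (H2) hold on it as $h\to0$ through all values. If $\phi$ is regularly varying at zero, its index is $1$.

The condition $\nu(S_\theta)>0$ holds if $\mathbb P(X\in S)>0$. Under (H1), it also holds if $S$ is connected and $S_\theta$ is not a single point.

Part (ii) leaves room for a subpolynomial gain if the two sides of (H1) are allowed to differ. The next theorem determines how much they must differ.

**Theorem 2.** Let $g\le G$ be positive, continuous and decreasing on $(0,1]$, with $g(0+)=\infty$. Call $t$ *admissible* if, as $h\to0$, (H2) holds at $t$ and

$$\liminf\frac{m_0(t,h)}{h\,g(h)}>0,\qquad\limsup\frac{m_0(t,h)}{h\,G(h)}<\infty.$$

(i) If some law $\nu$ has a set of admissible points of positive probability, then

$$\int_0^1\frac{|dg(h)|}{G(h)}<\infty.\tag{2}$$

(ii) Conversely, assume (2) and, for some $\eta\in(0,1)$,

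$$\sup_{j\ge1}\ g\big(2^{-j-\lceil j^\eta\rceil}\big)\big/g(2^{-j})<\infty.\tag{3}$$

Then there is a singular law $\nu$ on $[0,1]$ for which $\nu$-almost every point is admissible.

Condition (3) covers the powers of $\log(1/h)$ and the functions $\exp\{(\log1/h)^\beta\}$ with $0<\beta<1$. For each of these, the upper bound $G=g(\log g)^p$ is possible exactly when $p>1$.

### 4.2. Rates without symmetry

**Theorem 3.** There is $a_0=a_0(d,\gamma,\kappa,\delta)$ such that (H3)–(H7) with $a\ge a_0$ imply

$$\sup_{\theta\in\Theta}\ \sup_{x\in\operatorname{supp}X}\ \sup_y|\hat h_\theta^x(y)-h_\theta^x(y)|=O_{a.co.}\Big(h_K^{a_1}+h_H^{a_2}+\sqrt{\frac{\log n}{nh_H\phi(h_K)}}\Big).$$

Define

$$r_n(\phi)=\inf\{r\in(0,1]:\ n\,r^{2+1/a_2}\phi(r^{1/a_1})\ge\log n\}.$$

We show in (6) that (H5) makes $\phi$ doubling, with $\phi(h)\ge h/3$. Hence $h_K=r_n^{1/a_1}$ and $h_H=r_n^{1/a_2}$ satisfy (H7) for large $n$ and give the rate $r_n(\phi)$.

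**Theorem 4.** Let $\Theta=\{\theta\}$, and fix the law of $X$ and a point $x$. Suppose that $m_0(\langle\theta,x\rangle,h)\le C\phi(h)$ for $h\le1$, where $\phi$ is nondecreasing and $\phi(h)\ge ch$. Then, for some $c'>0$,

$$\liminf_n\ \inf_{\tilde h}\ \sup\ \mathbb P\Big(\sup_y|\tilde h(y)-h_\theta^x(y)|\ge c'r_n(\phi)\Big)>0.$$

The infimum is over all estimators. The outer supremum is over the i.i.d. models with this design that satisfy (H3).

**Corollary 1.** Consider independent data, a known index and the class (H3). For every design covered by Theorem 1(i), the uniform minimax error on $S$ is at least of order

$$(\log n/n)^{1/(2+1/a_1+1/a_2)}.$$

If instead $X=T\theta$, where $\|\theta\|=1$ and $T$ has the natural law of a self-similar Cantor subset of $[0,1]$ of dimension $\sigma\in(0,1)$, the estimator of [1] attains the minimax rate

$$(\log n/n)^{1/(2+\sigma/a_1+1/a_2)}$$

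on the support of $X$.

*Proof.* In the first case, Theorem 1(i) gives a point of $S_\theta$ with $m_0(t,h)\le Ch$, and Theorem 4 applies. In the second, (H5) holds with $\phi(h)=Ch^\sigma$, and Theorems 3 and 4 apply. ∎

One cannot simply delete (U6) and keep the small ball bounds only on $S$. The factor $h_H^{-1/2}$ in the stochastic term can then become $h_H^{-1}$.

**Theorem 5.** Assume independent observations, (H3) and (H4), and let $h_K,h_H\to0$.

(i) Fix $\theta$, $x$ and $t=\langle\theta,x\rangle$. Suppose that $\nu$ has no atoms, that $m_0(t,2h)\le Cm_0(t,h)$ for small $h$, and that $N=n\,m_0(t,h_K)\to\infty$. Then

$$\sup_y|\hat h_\theta^x(y)-h_\theta^x(y)|=O_{\mathbb P}\Big(h_K^{a_1}+h_H^{a_2}+\frac1{h_H\sqrt N}\Big).$$

(ii) There are a law $\nu_0$ on $[0,1]$, a function $\phi$, and a subsequence of sample sizes with bandwidths $h_K\asymp1/n$ and $n\phi(h_K)\ge c\sqrt n$, with the following properties. Let $\Theta=\{\theta\}$, $\|\theta\|=1$ and $X=T\theta$. If $T\sim\nu_0$, then (H5) holds. If

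$$T\sim(1-\varepsilon)\nu_0+\varepsilon\,\mathrm{Unif}[-1,1],\qquad 0<\varepsilon<1,$$

then (H1) still holds on $S_\theta=\operatorname{supp}\nu_0$, which contains $0$. Nevertheless, for a response independent of $X$ and every choice $h_H\to0$,

$$\liminf\ \mathbb P\Big(\sup_y|\hat h_\theta^0(y)-h_\theta^0(y)|\ge\frac{c}{h_H\sqrt{n\phi(h_K)}}\Big)>0$$

along the subsequence.

For example, $h_H=(n\phi(h_K))^{-2/3}$ satisfies (H7) along the subsequence. The bound in Theorem 3 then tends to zero, while the lower bound in Theorem 5(ii) tends to infinity.

## 5. CONCLUSION

On index values of positive probability, symmetry and two-sided small ball bounds together imply that the index has a density bounded above and below. Relaxing the small ball bounds gains only a subpolynomial factor, subject to (2). Polynomial gains require abandoning symmetry. The local linear hazard estimator achieves them under (H3)–(H7) with fast enough mixing, and Theorem 5 shows why (H5) concerns the whole support. We have not optimized the mixing exponent $a_0$ or the growth condition (3).

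## 6. APPENDIX

**Lemma 1.** If (H2) holds at $t$ along some bandwidths, then $\nu\{t\}=0$ and, along those bandwidths,

$$\liminf\ \nu(t,t+h]/m_0(t,h)>0.$$

If (H2) holds as $h\to0$ through all values, then $\nu(t,t+h]-\nu[t-h,t)=o(m_0(t,h))$.

*Proof.* The first two claims follow from

$$m_2\le h^2(m_0-\nu\{t\}),\qquad 2h\,\nu(t,t+h]\ge m_2/h-|m_1|.$$

For the last one, Fubini's theorem gives

$$\nu(t,t+h]-\nu[t-h,t)=\frac{m_1(t,h)}h+\int_0^h\frac{m_1(t,r)}{r^2}\,dr,$$

$$m_0(t,h)=\frac{m_2(t,h)}{h^2}+2\int_0^h\frac{m_2(t,r)}{r^3}\,dr.$$

If $r|m_1(t,r)|\le\varepsilon m_2(t,r)$ for $r\le h$, the first expression is at most $\varepsilon$ times the second in absolute value. ∎

A *gap* of a compact set $E\subset\mathbb R$ is a bounded component of its complement.

**Lemma 2.** Let $\mathcal B\subset(0,1]$ meet $[r/\Lambda,r]$ for all small $r$, where $\Lambda\ge1$. Let $E$ be compact and Lebesgue null, with $\nu(E)>0$. Suppose that, for $t\in E$ and $h\in\mathcal B$,

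$$\nu(t,t+h]\ge c\,m_0(t,h),\qquad c\phi_-(h)\le m_0(t,h)\le C\phi_+(h).$$

Put $g_\pm(r)=\inf\{\phi_\pm(h)/h:h\in\mathcal B,\ h\le r\}$, and let $\lambda(r)$ be the total length of the gaps of length at most $r$. Then, for some $r_0>0$,

$$\sum_{\text{gaps }J,\ |J|\le r_0}|J|\,g_-(|J|)<\infty,\qquad\inf_{r\le r_0}\lambda(r)g_+(r)>0.\tag{4}$$

*Proof.* For a small gap $J$ with left endpoint $t$, choose $h\in\mathcal B\cap[|J|/(2\Lambda),|J|/2]$. Then

$$\nu(J)\ge\nu(t,t+h]\ge c|J|g_-(|J|).$$

The gaps are disjoint, which proves the first assertion.

For the second, remove from $[\min E,\max E]$ all gaps longer than $r$. What remains is a finite union of closed intervals, which we call blocks. Their total length is $\lambda(r)$, because $E$ is null. Choose $h\in\mathcal B\cap[r/\Lambda,r]$.

A block shorter than $h$, with right endpoint $t$, has mass at most $m_0(t,h)\le C\nu(t,t+h]$. The intervals $(t,t+h]$ obtained in this way are disjoint and miss $E$. The short blocks therefore have total mass at most

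$$C\nu\{z:0<\operatorname{dist}(z,E)\le r\},$$

which tends to zero with $r$.

Now let $I$ be a block with $|I|\ge h$. For any $h'\in\mathcal B$ with $h'\le r$, it is covered by at most $(1+\Lambda)|I|/h'$ intervals of length $h'$. Each of these that meets $E$ has mass at most $C\phi_+(h')$. Hence $\nu(E\cap I)\le C|I|g_+(r)$. Summing over the blocks gives $\nu(E)/2\le C\lambda(r)g_+(r)$ for small $r$. ∎

**Proof of Theorem 1.** (i) Suppose that $\nu$ has a singular part on $S_\theta$. By Lemma 1, a countable decomposition and inner regularity, there is a compact $E\subset S_\theta$ satisfying Lemma 2 with $\mathcal B=\{h_n:n\ge n_0\}$ and $\phi_\pm=\phi$. The function $g_+=g_-$ is nonincreasing, so

$$\lambda(r)g_+(r)\le\sum_{|J|\le r}|J|\,g_-(|J|)\longrightarrow0.$$

This contradicts (4). Thus $\nu$ is absolutely continuous on $S_\theta$.

By Lebesgue's differentiation theorem, $m_0(t,h)/(2h)$ has a finite positive limit at some $t\in S_\theta$. At that point, (H1) gives $\phi(h_n)\asymp h_n$. At the other points of differentiability in $S_\theta$, it then gives the bounds on the density.

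(ii) Fix $\varepsilon\in(0,1)$ and put $q=(1-\varepsilon)/(1+\varepsilon)$. Let $E_i$ be the set of non-atoms $t$ such that

$$|\nu(t,t+h]-\nu[t-h,t)|\le\varepsilon m_0(t,h)\qquad(0<h<1/i).\tag{5}$$

These sets are Borel, by right continuity in $h$. By Lemma 1, they cover the points satisfying (H2). Under (5), each one-sided mass is at least $q$ times the other.

Let $E\subset E_i$ be compact, and let $t\in E$ be a $\nu$-density point of $E$, as $\nu$-almost every point of $E$ is. Put $R(h)=\nu(t,t+h]$ and $z=\max(E\cap[t,t+h])$. Since $R(h)\asymp m_0(t,h)$ and $(z,t+h]$ misses $E$, we have $\nu(t,z]=(1-o(1))R(h)$. Applying (5) at $z$ gives

$$R(2h)\ge\nu(t,z]+\nu(z,2z-t]\ge(1+q-o(1))R(h).$$

Iteration yields $m_0(t,h)\le h^{\log_2(1+q)-o(1)}$. Now use inner regularity and let $\varepsilon\to0$ along a sequence.

(iii) Fix an odd integer $k\ge3$ and choose $\varepsilon$ so that $q^k\ge1/2$. Some $E_i\cap S_\theta$ is infinite, so it contains pairs $t,t+r$ with $r>0$ arbitrarily small. Apply (5) first at $t+r$ and then at $t$. For $u\le kr$, this shows that $R(u+2r)$ lies between $q^2$ and $q^{-2}$ times $R(u)+2R(r)$.

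It follows that $k/2\le R(kr)/R(r)\le2k$. By (H1), $ck\le\phi(kr)/\phi(r)\le Ck$ for arbitrarily small $r$, with constants independent of $k$. An index of regular variation $\sigma$ therefore satisfies $ck\le k^\sigma\le Ck$ for all odd $k$. Hence $\sigma=1$. ∎

**Proof of Theorem 2.** (i) At an admissible point, $m_0(t,h)/h\to\infty$. Such points form a Lebesgue null set. As above, we obtain a compact set satisfying Lemma 2, with $\mathcal B$ the small positive rationals, $g_-=g$ and $g_+=G$. By (4) and Fubini's theorem,

$$\int_0^{r_0}\frac{|dg|}G\le C\int_0^{r_0}\lambda\,|dg|=C\sum_{|J|\le r_0}|J|\big(g(|J|)-g(r_0)\big)<\infty.$$

(ii) *Choice of stages.* Let $B\ge2$ bound the supremum in (3). Choose $j_1\ge1$ with $g(2^{-j_1})\ge1$. Let $j_{k+1}$ be the first $j$ with $g(2^{-j})>Bg(2^{-j_k})$, and write $g_k=g(2^{-j_k})$ and $G_k=G(2^{-j_k})$. Then

$$j_{k+1}-j_k\ge j_k^\eta,\qquad B<g_{k+1}/g_k\le B^2.$$

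The interval $[2^{-j_k},2^{-j_{k-1}}]$ contributes at least $g_k/(2G_k)$ to (2). Thus the nondecreasing sequence $A_k=\min(G_k,k^2g_k)$ satisfies

$$\sum_kg_k/A_k<\infty,\qquad A_k/A_{k-1}\le B^2k^2.$$

*Construction.* We prescribe the average density $D_j$ of $\nu$ on each dyadic interval of length $2^{-j}$. Set $D_j=1$ for $j\le j_1$ and $\varepsilon_j=j^{-\eta/4}/2$. During stage $k$, that is, for $j_k\le j<j_{k+1}$, use the following rule.

- If $D_j\ge A_k$, both halves of the interval receive density $D_j$.
- Otherwise they receive $(1+\varepsilon_j)D_j$ and $(1-\varepsilon_j)D_j$. Call such a step active.

Each binary digit has conditional probability at most $3/4$, so this defines a probability law without atoms. By induction, $D_j\le2A_k$ throughout stage $k$.

*Lower bound on the density.* Under $\nu$, the sequence $1/D_j$ is a martingale. An active step multiplies $D_j^{-1/2}$, in conditional expectation, by

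$$\tfrac12\big(\sqrt{1+\varepsilon_j}+\sqrt{1-\varepsilon_j}\big)\le e^{-\varepsilon_j^2/8}.$$

On the event $\Omega_k=\{D_{j_{k+1}}<A_k\}$, every step of stage $k$ is active. The sum of $\varepsilon_j^2$ over this stage is at least $ck^{\eta/2}$. Therefore $x_k=\int_{\Omega_k}(A_k/D_{j_{k+1}})^{1/2}d\nu$ satisfies

$$\nu(\Omega_k)\le x_k\le Bk\,e^{-ck^{\eta/2}}(1+x_{k-1}).$$

Hence $(x_k)$ is bounded, and then summable.

Outside $\Omega_{k-1}$, stage $k$ starts at a density of at least $A_{k-1}$. Doob's inequality for $1/D_j$ gives

$$\nu\Big(\Omega_{k-1}^c\cap\Big\{\min_{j_k\le j<j_{k+1}}D_j\le g_{k+1}\Big\}\Big)\le\frac{g_{k+1}}{A_{k-1}}\le B^4\frac{g_{k-1}}{A_{k-1}}.$$

These bounds are summable too. By the Borel–Cantelli lemma, for almost every $t$ and all large $j$,

$$g(h)\le D_j(t)\le2G(h)\qquad(2^{-j-1}<h\le2^{-j}).$$

*Symmetry.* Put $l_j=\lceil10\log j\rceil$. The digits in positions $j-l_j+1,\dots,j$ are all equal with probability at most $2(3/4)^{l_j}$, which is summable. So, almost surely for large $j$, the level $j$ interval containing $t$ and its two neighbours lie in one interval of level $j-l_j$.

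Since $l_j\varepsilon_{j-l_j}\to0$, all the level $j+l_j$ subintervals of that interval have density $(1+o(1))D_j(t)$. Their length is $o(h)$ for $2^{-j-1}<h\le2^{-j}$. Summing over them gives

$$m_0=(2+o(1))hD_j(t),\qquad m_1=o(h^2D_j(t)),\qquad m_2=(\tfrac23+o(1))h^3D_j(t).$$

Thus almost every $t$ is admissible. Since admissible points form a Lebesgue null set, $\nu$ is singular. ∎

**Lemma 3.** Assume (H6). Let $\Psi_n$ be uniformly bounded families of functions of $(X,Y)$, each containing a sup-norm $1/n$-net of size at most $n^A$. Suppose that each member vanishes unless $(\langle\theta,X\rangle,Y)\in R$, for some $\theta$ and some rectangle $R$ of probability at most $Cp_n$. Let $cn^{\delta-1}\le p_n\le C$. If $a\ge1+1/\kappa$ and $\delta(a+1)>2A+6$, then

$$\sup_{\psi\in\Psi_n}\Big|\sum_{j\le n}\big(\psi(X_j,Y_j)-\mathbb E\psi\big)\Big|=O_{a.co.}\big(\sqrt{np_n\log n}\big).$$

*Proof.* The absolute covariance at lag $k\ge1$ is at most $C\min(p_n^{1+\kappa},k^{-a})$. Hence the sum $s_n^2$ of all absolute covariances is at most $Cnp_n$.

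We use the Fuk–Nagaev inequality ([14, Theorem 6.2]; [15, Proposition A.11(ii)]). For a bounded, centred, stationary sequence with $\alpha(k)\le Lk^{-a}$, it bounds the probability that the sum of $n$ terms exceeds $v$ in absolute value by

$$C\Big(1+\frac{v^2}{Crs_n^2}\Big)^{-r/2}+\frac{Cn}r\Big(\frac rv\Big)^{a+1},\qquad r\ge1.$$

Take $r=\log^2n$ and $v=C'\sqrt{np_n\log n}$, with $C'$ large. Both terms are $O(n^{-A-2})$, and a union bound over the net completes the proof. ∎

**Proof of Theorem 3.** Write $h=h_K$ and $N=n\phi(h)$.

*Step 1: an inner scale.* By (H5), every interval of length $r$ has $\nu_\theta$-mass at most $\phi(r)$. Covering a ball of radius $2r$, and then $[-1,1]$, gives

$$\phi(2r)\le D\phi(r)\quad\text{with }D=4/c_0,\qquad\phi(r)\ge r/3.\tag{6}$$

Let $\rho$ be the largest number $h2^{-i}$, $i\ge1$, with $\phi(\rho)\le c_0\phi(h)/(12D^2)$. Then $\phi(\rho)\asymp\phi(h)$, and (H5) and (6) give $\rho\ge ch^{1/\gamma}$.

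Let $\tau$ be the trapezoid function equal to $1$ on $[-1/2,1/2]$ and to $0$ outside $[-1,1]$. Apply Lemma 3 to the functions $\tau((T-z)/r)$, for $r\in\{\rho,h/2,2h\}$. Their Lipschitz constants in $(\theta,z)$ are polynomial in $n$, so the required nets exist. Outside events of summable probability, for all $\theta$ and these three radii,

$$\begin{aligned}\#\{j:|T_j-z|\le r/2\}&\le3n\phi(r)&&(z\in\mathbb R),\\ \#\{j:|T_j-z|\le r\}&\ge c_0n\phi(r)/(2D)&&(z\in\operatorname{supp}\nu_\theta).\end{aligned}\tag{7}$$

*Step 2: the weights.* Fix $t\in\operatorname{supp}\nu_\theta$. By (7), the window contains at most $CN$ observations and $S_0\asymp N$. Define

$$s=\max\Big\{\rho,\ \max_{z\in\operatorname{supp}\nu_\theta}K\Big(\frac{z-t}h\Big)|z-t|\Big\}.$$

Then $K_j|u_j|\le s$, so $|\bar u|\le Cs$. We claim that

$$V\ge cNs^2.\tag{8}$$

By (7), at least $c_0N/(2D^2)$ observations satisfy $|u_j|\le h/2$. By the choice of $\rho$, at most half of this number satisfy $|u_j-\bar u|\le\rho/2$. Thus $V\ge cN\rho^2$, which proves (8) when $s\le(8+2L)\rho$.

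Otherwise, let $z$ attain the maximum and put $K_*=K((z-t)/h)$. Then $|z-t|\ge s>8\rho$ and $K_*\ge s/h>2L\rho/h$. Since $K$ is Lipschitz, the kernel weights are at least $cK_*$ on both $[z-\rho,z+\rho]$ and $[t-\rho,t+\rho]$. Each of these intervals contains at least $cN$ observations, and one of them is at distance at least $|z-t|/4$ from $t+\bar u$. Hence

$$V\ge cNK_*|z-t|^2\ge cNs^2,$$

and (8) is proved.

Put $k_0(z)=K((z-t)/h)$, and let $k_1(z)$ be $k_0(z)(z-t)/s$ truncated to $[-1,1]$. The truncation has no effect on the support of $\nu_\theta$. By (1) and (8),

$$w_j=\xi_0k_0(T_j)+\xi_1k_1(T_j),\qquad|\xi_0|+|\xi_1|\le C/N.\tag{9}$$

*Step 3: the error.* Let $Z=h_H^{-1}H'((y-Y)/h_H)$, with sample values $Z_j$, and let $\zeta(z)=\mathbb E[Z\mid T=z]$. By (H3), there is $b$ with $|b|\le L$ such that

$$|\zeta(z)-\zeta(t)-b(z-t)|\le L|z-t|^{a_1},\qquad|\zeta(t)-f_\theta(y|t)|\le Lh_H^{a_2}.\tag{10}$$

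By (1) and (9),

$$|\hat f(y)-\zeta(t)|\le\frac CN\sum_{i=0}^1\Big|\sum_jk_i(T_j)\big(Z_j-\zeta(t)-bu_j\big)\Big|.$$

By (10), each inner sum has expectation $O(Nh^{a_1})$.

For the fluctuations, apply Lemma 3 to $h_Hk_i(T)Z$ with $p_n=h_H\phi(h)$. Apply it also to $k_i(T)$ and $k_i(T)(T-t)$ with $p_n=\phi(h)$. Here we treat $s\in[\rho,h]$ as a free parameter. The Lipschitz constants in $(\theta,t,y,s)$ are polynomial in $n$, so the net exponent $A$ depends only on $d,\gamma,\delta$. Since $\zeta(t)$ and $b$ are bounded, the inner sums deviate from their expectations by $O_{a.co.}(\sqrt{N\log n/h_H})$, uniformly.

This proves the stated rate for $\hat f$. The same argument with $Z=H((y-Y)/h_H)$ and $p_n=\phi(h)$ proves it for $\hat F$. Finally,

$$\hat h_\theta^x-h_\theta^x=\frac{\hat f-f_\theta}{1-\hat F}+\frac{f_\theta\,(\hat F-F_\theta)}{(1-\hat F)(1-F_\theta)},\tag{11}$$

and $1-\hat F\ge1/(2L)$ on $[0,1]$ outside events of summable probability. ∎

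**Proof of Theorem 4.** Put $t=\langle\theta,x\rangle$, $r=r_n(\phi)/2$, $h_K=r^{1/a_1}$ and $h_H=r^{1/a_2}$. Since $\phi(h)\ge ch$, we have $r\le n^{-c}$ for large $n$. Choose a smooth $\psi$ supported in $(-1,1)$, with $\psi(0)=1$ and $\int_{-1}^0\psi=\int_0^1\psi=0$.

Let $f_0(y)=e^{-|y|}/2$. For $y_i=2ih_H\in(0,1]$, $i=1,\dots,M$, let the conditional density of $Y$ given $X$ be $f_i(\cdot|T)$, where

$$f_i(y|z)=f_0(y)+c_1r\,\psi\Big(\frac{z-t}{h_K}\Big)\psi\Big(\frac{y-y_i}{h_H}\Big).$$

For small $c_1$, these are densities satisfying (H3). Their distribution functions all agree at each $y_i$. The hazards at $x$ of the $M+1$ models are therefore at least $c_1r$ apart in sup norm.

Bounding the Kullback divergence by the $\chi^2$ divergence gives

$$\mathrm{KL}(P_i^{\otimes n},P_0^{\otimes n})\le Cc_1^2\,nr^2h_H\phi(h_K)\le Cc_1^2\log n.$$

Since $\log M\ge c\log n$, this is at most $\frac1{10}\log M$ for small $c_1$. Under this divergence bound, [16, Theorem 2.5] states that every estimator errs by at least half the separation, under one of the models, with probability bounded away from zero. ∎

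**Proof of Theorem 5.** (i) Write $h=h_K$. The number of observations in the window is $(1+o_{\mathbb P}(1))N$. The Dvoretzky–Kiefer–Wolfowitz inequality, applied conditionally on this number, gives

$$\sup_{r\le h}\big|\#\{j:|u_j|\le r\}-n\,m_0(t,r)\big|=o_{\mathbb P}(N).$$

The following bounds therefore hold with probability tending to one. First, $S_0\asymp N$ by doubling.

Next, $V\ge cN\bar u^2$. This is immediate if the observations with $|u_j|>2|\bar u|$ carry half of $S_0$. Otherwise $m_0(t,2|\bar u|)\ge c\,m_0(t,h)$. By doubling, at least $cN$ observations then satisfy $|u_j|\le|\bar u|/2\le h/2$, and each contributes at least $c\bar u^2$ to $V$.

Since $\nu$ has no atoms, $V>0$. It follows from (1) that

$$\sum_jw_j^2\le2\Big(\frac1{S_0}+\frac{\bar u^2}V\Big)\le\frac CN,\qquad\sum_j|w_j|\le C.$$

By (1) and (10), the biases given the $T_j$ are $O(h_K^{a_1}+h_H^{a_2})$. Put

$$\Delta(y)=\sum_jw_j\big(1_{\{Y_j\le y\}}-F_\theta(y|T_j)\big).$$

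Conditional symmetrization and Doob's inequality give $\sup_{y\in\mathbb R}|\Delta(y)|=O_{\mathbb P}(N^{-1/2})$. By integration by parts, the centred parts of $\hat F$ and $\hat f$ are bounded by $\sup|\Delta|$ and $C\sup|\Delta|/h_H$. Now use (11).

(ii) Let $\nu_0$ be the law of $\sum_{k\ge1}e_k\ell_k$, where the $e_k$ are independent fair digits in $\{0,1\}$. Set $\ell_1=1/4$, $N_k=2^{-k}/\ell_k$ and

$$\ell_{k+1}=\ell_kN_k^{-1/2}\quad(k\in\mathcal K),\qquad\ell_{k+1}=\ell_k/4\quad(k\notin\mathcal K).$$

Here $\mathcal K\subset\{4,5,\dots\}$ is infinite, and sparse enough that $\ell_k\ge5^{-k}$ for $k\in\mathcal K$. Then $\ell_{k+1}\le\ell_k/4$ and $12^{-k}\le\ell_k\le4^{-k}$ for every $k$.

For $\ell_{k+1}\le r<\ell_k$, a ball of radius $r$ centred on the support has $\nu_0$-mass between $2^{-k-1}$ and $2^{1-k}$. Put $\phi(r)=2^{1-k}$ on this range and $\phi(r)=1$ for $r\ge\ell_1$. Then (H5) holds. The uniform component gives such a ball mass at most $r\le\phi(r)$, so the mixture satisfies (H1) on $\operatorname{supp}\nu_0$.

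Let $Y$ be independent of $X$, with a Lipschitz density equal to $1/4$ on $[-1,2]$. For $k\in\mathcal K$, take $n=\lceil1/\ell_k\rceil$ and $h=h_K=\ell_k/2$. Write $N=N_k\asymp n\phi(h)$, so that $N\ge c\sqrt n$. Consider the following event in the window $[-h,h]$.

- There are $\asymp N$ observations from $\nu_0$, and at least a third of them are at least $\ell_{k+1}$. They necessarily lie in $[0,4\ell_{k+1}/3]$.
- There is exactly one observation $(T_*,Y_*)$ from the uniform component, and it lies in $[-h/2,-h/4]\times[1/4,3/4]$.

The first requirement has probability tending to one. The second has probability bounded away from zero, because $nh\to1/2$.

On this event, since $\ell_{k+1}=2h/\sqrt N$, we have

$$S_0\asymp N,\qquad\bar u\asymp h/\sqrt N,\qquad V\asymp h^2.$$

By (1), the isolated observation has weight $w_*\asymp N^{-1/2}$, while all the other weights are $O(1/N)$.

Choose $v_0$ with $H'(v_0)\ge1/2$ and put $y=Y_*+v_0h_H$. Conditionally on the design and on $Y_*$, Chebyshev's inequality gives

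$$\hat f(y)-\tfrac14=w_*\Big(\frac{H'(v_0)}{h_H}-\frac14\Big)+O_{\mathbb P}\Big(\frac1{\sqrt{Nh_H}}\Big),\qquad\hat F(y)-F_\theta(y|0)=O_{\mathbb P}(N^{-1/2}).$$

There is no smoothing bias, because $H'$ is even and the density is constant near $y$. Since $h_H\to0$, the term $w_*H'(v_0)/h_H$ dominates all the others. Identity (11) completes the proof. ∎
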